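# Learning Curves Set the Hard Tail: Inference Exponents from Training Exponents in a Solvable Linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Power laws in pass@$k$ are usually explained by assuming a heavy-tailed distribution of instance difficulty. We derive that tail, and compute its index from the learning curve, in a model with no latent difficulty. Features are Gaussian, the teacher is linear, and each attempt is a ridge fit to $n$ examples drawn from a pool of $N$. For a regular spectrum and a tolerance comparable to the spread of the attempts, the failure rate is $k^{-\beta_{\rm eff}+o(1)}$ whenever an explicit exponent $\beta_{\rm eff}$ is of order one. This holds for $k$ up to almost exponential in the effective dimension. If training and test labels have the same noise level, and the ridge is optimally tuned and positive, then
$$\beta_{\rm eff}(N)=(1-n/N)\,\alpha_{\rm tr},$$
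where $\alpha_{\rm tr}$ is the log–log slope of the deterministic-equivalent learning curve. For noiseless labels, an isotropic teacher and eigenvalues $i^{-(1+\alpha)}$, the loss decays as $n^{-\alpha}$ and the inference exponent rises with $N$ to the same $\alpha$. The same relation holds for linear random-feature models fitted on unlimited data, with width in place of $n$.

## 1 Introduction

Two kinds of scaling law describe how learned predictors improve. Test loss falls as a power of data or model size (Kaplan et al., 2020). With a verifier, the chance that all of $k$ attempts fail falls as a power of $k$ (Brown et al., 2024). In solvable models, the first exponent can be computed from the spectrum of the data.

The second exponent has mostly been treated as an input. Schaeffer et al. (2025) show that it is the tail index of the single-attempt success probability. They ask why such a tail exists, and suggest benchmark design and selection bias. Levi (2026) couples training to inference by giving each instance a heavy-tailed latent difficulty. In that account the observed exponent grows with the dataset and saturates at the assumed index, which is unrelated to the training exponent. This leaves a question: *can learning itself produce the hard tail, and if so, what fixes its index?*

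**Setting.** We keep Levi's linear head on fixed Gaussian features and remove the latent difficulty. Attempts differ because each is fitted to a random part of the training set, as when an in-context learner is prompted repeatedly with different demonstrations. An attempt passes if it lands within a tolerance $\delta$ of the target.

**Overview and contributions.**

- **A hard tail without latent difficulty.** For any linear heads on Gaussian test features whose residuals have nearly constant overlaps, the pass@$k$ exponent is the ratio of variance to squared bias, provided this ratio is of order one (Theorem 4.2). The tolerance may be comparable to the spread of the attempts or polynomially smaller.
- **A training-dependent exponent in closed form.** We verify the overlap condition for subsampled ridge regression with a regular spectrum. The resulting law holds for $\log k\le D_2^{1-c}$, where $D_2$ is the effective dimension (Theorem 4.4).
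- **An identity between the two scaling laws.** With equal training and test noise and a positive optimal ridge, the exponent is $1-n/N$ times the slope of the deterministic-equivalent learning curve (Theorem 4.5). For posterior means under any prior, an inequality bounds the variance-to-bias ratio in terms of the slope (Proposition 4.6).
- **Power-law spectra.** For noiseless labels and an isotropic teacher, the plateau of the inference exponent is the data-scaling exponent. For random features fitted on unlimited data, it is the width-scaling exponent (Section 5).

The mechanism has two parts. The error shared by all attempts is Gaussian over test inputs, and it suppresses the success probability by a Gaussian factor. One Gaussian tail measured against another is a power law, with index the ratio of their variances. At optimal regularization, that same ratio measures how the loss responds to more data.

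## 2 Related Work

**Generalization Scaling Laws.** The ridge risk formula we use is standard (Bordelon et al., 2020). Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024) prove dimension-free versions. Overlaps between subsampled fits go back to Krogh and Sollich (1997), and Patil et al. (2023) prove the formula in proportional asymptotics. We need it for decaying spectra and with exponentially small exceptional probability, so we give a proof.

Three further ideas come from this literature. The factor $1+\alpha$ for power-law spectra is the tempered-overfitting constant of Mallinar et al. (2022). Varying $n$ at a fixed effective ridge underlies the monotonicity results of Patil and Du (2023) and Simon et al. (2024). The duality between data and features is due to Maloney et al. (2022). These works concern mean squared error.

**Inference-Time Scaling.** Levi (2024; 2026) and Schaeffer et al. (2025) start from a difficulty distribution. Chen et al. (2025) bound the coverage of maximum-likelihood learners, without identifying a power-law exponent in $k$. The closest solvable model is that of Halder and Pehlevan (2025). They sample from a Bayesian linear predictor and find a $k^{-2}$ law for the best squared error, with a prefactor containing the Gaussian suppression described above.

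For exactly equicorrelated Gaussians, the variance-ratio exponent is known from the Vasicek (2002) distribution and from orthant probabilities (Pinasco et al., 2021). Fitted predictors are only approximately equicorrelated, and their number here may far exceed the dimension. Gaussian comparison inequalities do not directly handle a two-sided tolerance window in this regime. We apply Itô's formula to a log-partition function, a technique used by Comets and Neveu (1995) for spin glasses.

To our knowledge, the equality between a pass@$k$ exponent and a learning-curve slope is new.

Section 3 defines the model, Section 4 states the scaling laws, and Section 5 treats power-law spectra. All proofs are in the appendices.

## 3 The Resampled Linear Setting

**Definition 3.1.**

1. **Features.** $x=\Sigma^{1/2}z$, where $z\sim\mathcal N(0,I_d)$ and $\Sigma=\mathrm{diag}(s_1\ge\dots\ge s_d>0)$. We set $s_i=0$ for $i>d$.
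2. **Training labels.** The pool holds $N$ independent examples with $y=x^\top\theta^*+\sigma\eta$, where $\eta\sim\mathcal N(0,1)$.
3. **Attempts.** Attempt $j$ draws an independent uniform $n$-subset of the pool, with data $(X_j,y_j)$, and fits $\hat\theta_j=X_j^\top(X_jX_j^\top+\lambda I)^{-1}y_j$. Here $\lambda\ge0$. The case $N=\infty$ means fresh examples for each attempt.
4. **Verification.** A test input has target $y_0=x^\top\theta^*+\sigma_0\eta_0$, with fresh standard Gaussian $\eta_0$ and $\sigma_0\in\{0,\sigma\}$. The failure rate is
$$\mathcal L_{\rm inf}(k)=\mathbb P\big(|y_0-x^\top\hat\theta_j|>\delta\ \text{ for all }j\le k\big).$$

**Comments.** (i) Every instance has the same noise level, which may be zero. (ii) As in practical pass@$k$, the attempts are random and the target is drawn once. (iii) With the residual $r_j=\Sigma^{1/2}(\theta^*-\hat\theta_j)$, the error of attempt $j$ is $z\cdot r_j+\sigma_0\eta_0$.

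### 3.1 Training Setup

Let $u=\Sigma^{1/2}\theta^*$. The effective ridge $\kappa>0$ solves $n=\lambda/\kappa+D_1$, where
$$t_i=\frac{s_i}{s_i+\kappa},\qquad D_1=\sum_it_i,\qquad D_2=\sum_it_i^2,\qquad A=\sum_i(1-t_i)^2u_i^2 .$$
The deterministic equivalents of the test loss and the excess loss are
$$L=\frac{A+\sigma^2}{1-D_2/n},\qquad \ell=L-\sigma^2=A+\frac{LD_2}{n}.\tag{1}$$
We assume $A>0$ and fix a constant $c\in(0,1/2)$.

**Assumption 3.2 (Regular spectrum).** $\ s_{\lceil(1-c)n\rceil}\le\kappa/c\ $ and $\ \lambda+n\,s_{\lceil(1+c)n\rceil}\ge c\,n\kappa$.

This keeps the fit away from the interpolation peak. It allows $\lambda=0$ and places no upper bound on $d$.

## 4 Theoretical Analysis of Scaling Laws

### 4.1 Training scaling law

**Proposition 4.1 (Losses and overlaps).** Suppose Assumption 3.2 holds. Let $r,r'$ be the residuals of fits to two fixed $n$-subsets that share $\varphi n$ examples. There are constants $C,c'>0$, depending only on $c$, such that for $1\le\tau\le\sqrt{D_2}$,
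$$\Big|\,r\cdot r'+\sigma^2-\frac{A+\sigma^2}{1-\varphi D_2/n}\Big|\le\frac{C\ell\tau}{\sqrt{D_2}}$$
with probability at least $1-Ce^{-c'\tau^2}$.

Taking $\varphi=1$ shows that the actual excess loss is $(1+o(1))\ell$ in probability as $D_2\to\infty$. Two random attempts have $\varphi$ close to $n/N$. The error they share and the variance private to each are therefore
$$b=\frac{A+\sigma^2}{1-D_2/N}-\sigma^2+\sigma_0^2,\qquad v=L-\frac{A+\sigma^2}{1-D_2/N}.\tag{2}$$

### 4.2 Inference scaling law

The first result does not depend on how the heads were obtained. In it and in Corollary 4.3, test noise can be included as an extra coordinate of the residuals.

**Theorem 4.2 (Overlaps determine the hard tail).** Let $k\to\infty$, and for each $k$ let $r_1,\dots,r_k$ be vectors in any Euclidean space with
$$\big|r_i\cdot r_j-b-v\,\mathbf 1_{i=j}\big|\le\varepsilon v\qquad\text{for all }i,j .$$
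Put $\beta=v/b$ and $\bar\delta=\delta/\sqrt v$. Suppose that
$$c\le\beta\le1/c,\qquad k^{c-1}\le\bar\delta\le1/c,\qquad \varepsilon\log\!\big(2+\bar\delta^{-1}\log k\big)\to0 .$$
Then, for a standard Gaussian vector $z$,
$$\mathbb P\Big(\min_j|z\cdot r_j|>\delta\Big)=(k\bar\delta)^{-\beta+o(1)} .$$

For example, adding independent Gaussian noise of variance $v$ to one predictor with loss $L$ gives $\beta=v/L$. This is the inverse-loss dependence that Levi (2026) proposes for his finite-$N$ exponent.

We say that a sequence of problems is **in range at dimension $D$** if
$$k\to\infty,\qquad\log k\le D^{1-c},\qquad c\le\frac vb\le\frac1c,\qquad\max\{k^{c-1},D^{-1/c}\}\le\frac{\delta}{\sqrt v}\le\frac1c .$$

**Corollary 4.3 (Stable learners).** Let $r_j=r(\omega_j)$, where the seeds $\omega_j$ are independent standard Gaussian vectors and $r$ is any $\Lambda$-Lipschitz map. Put $b=\|\mathbb Er\|^2$ and $v=\mathbb E\|r-\mathbb Er\|^2$. In range at dimension $v/\Lambda^2$,
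$$\mathcal L_{\rm inf}(k)=(k\delta/\sqrt v)^{-v/b+o(1)}.$$

**Theorem 4.4 (Training-dependent power law).** In Definition 3.1, suppose Assumption 3.2 holds and the sequence is in range at dimension $D_2$, with $b,v$ as in (2). Then
$$\mathcal L_{\rm inf}(k)=\Big(\frac{k\delta}{\sqrt v}\Big)^{-\beta_{\rm eff}+o(1)},\qquad\beta_{\rm eff}=\frac vb .\tag{3}$$
With probability tending to one, the same estimate holds conditionally on the pool. Moreover, let $S$ be the success probability of one attempt, given the pool and the test instance. Then
$$\mathbb P(S\le1/k)=(k\delta/\sqrt v)^{-\beta_{\rm eff}+o(1)}.$$

The last statement is the heavy-tailed difficulty distribution that earlier accounts assume.

### 4.3 The inference exponent is the slope of the learning curve

Regard (1) as a function $L(n,\kappa)$ of real $n$ and of $\kappa$, subject to $\lambda=\kappa(n-D_1)\ge0$. Let $L_*(n)=\min_\kappa L(n,\kappa)$ be the optimally tuned learning curve. Its slopes are
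$$\alpha_{\rm tr}=-\frac{d\log L_*}{d\log n},\qquad\alpha_{\rm ex}=-\frac{d\log(L_*-\sigma^2)}{d\log n}.$$
They exist for almost every $n$, since $L_*$ is monotone.

**Theorem 4.5 (Training–inference identity).** Fix any spectrum, teacher and noise level. Suppose that $L_*$ is differentiable at $n$ and that the attempts use a ridge $\lambda_*$ attaining $L_*(n)$.

1. If $\sigma_0=\sigma$ and $\lambda_*>0$, then
$$\boxed{\ \beta_{\rm eff}(N)=\Big(1-\frac nN\Big)\,\alpha_{\rm tr}\ }\tag{4}$$
If $\sigma_0=\sigma$ and $\lambda_*=0$, then (4) holds with $\le$ in place of equality.
2. If $\sigma_0=0$, $N=\infty$ and $\lambda_*>0$, then $1/\beta_{\rm eff}=1/\alpha_{\rm ex}-\sigma^2/L_*$.

Separately, if $\sigma=\lambda=0$, $d>n$ and all $(\theta^*_i)^2=1$, then (4) holds with $\alpha_{\rm tr}$ the slope of the ridgeless curve.

Equation (4) has no free parameters. The exponent vanishes at $N=n$, where all attempts coincide. It increases with $N$ and saturates at the slope of the learning curve at the size of a single fit.

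A one-sided relation survives without Gaussian noise or a quadratic penalty.

**Proposition 4.6 (Arbitrary priors and noise).** Let $\theta^*$ have any prior with $\mathbb E\|u\|^2<\infty$, and let examples be i.i.d. given $\theta^*$, with any label noise. Let each attempt be the posterior mean on $n$ fresh examples. Write $v(\theta^*)$ and $b(\theta^*)$ for the variance and squared mean of its residual. Put
$$\ell_n=\mathbb E\|r\|^2>0,\qquad\alpha_n=n(\ell_{n-1}-\ell_n)/\ell_n .$$
If $\alpha_n<1$, then $\mathbb Ev/\mathbb Eb\le\alpha_n/(1-\alpha_n)$.

Some teachers thus have $v/b\le\alpha_n/(1-\alpha_n)$. When Theorem 4.2 applies to them, a flat learning curve forces a heavy hard tail.

## 5 Applications to Power-Law Spectra

Throughout this section $s_i=i^{-(1+\alpha)}$ with $\alpha>0$.

### 5.1 Test Case I: Resampling the data

**Corollary 5.1.** Let $u_i^2=i^{-(1+\rho)}$ with $0<\rho<2(1+\alpha)$. Let $n\to\infty$, $d/n\to\infty$ and $n/N\to\varphi<1$, and use the optimal ridge. Then Assumption 3.2 holds for small enough $c$, and the following limits hold.

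1. If $\sigma=0$, then $D_2\asymp n$, $\ L\asymp v\asymp n^{-\rho}$, and $\beta_{\rm eff}\to(1-\varphi)\min\{\rho,\alpha\}$.
2. If $\sigma>0$ is fixed and $\sigma_0=0$, then $D_2\asymp n^{1/(1+\rho)}$, $\ \ell\asymp v\asymp n^{-\rho/(1+\rho)}$, and $\beta_{\rm eff}\to\rho(1-\varphi)/(1+\rho\varphi)$.

The isotropic teacher has $\rho=\alpha$. With noiseless labels, and in range, the two scaling laws read
$$L\asymp n^{-\alpha},\qquad\mathcal L_{\rm inf}(k)=\big(k\,\delta\,n^{\alpha/2}\big)^{-\alpha(1-n/N)+o(1)} .\tag{5}$$

### 5.2 Test Case II: Resampling the network

A linear random-feature network has $M\le\infty$ units $x\mapsto w_\mu^\top x$, with independent $w_\mu\sim\mathcal N(0,I_d)$. Each attempt keeps a uniform subset of $P$ units and fits its head by least squares on the population. The case $M=\infty$ means independent initializations.

**Corollary 5.2.** Let labels be noiseless and $\theta^*\sim\mathcal N(0,I_d)$. Let $d/P\to\infty$ and $P/M\to\varphi<1$. Suppose
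$$k\to\infty,\qquad\log k\le P^{1-c},\qquad\max\{k^{c-1},P^{-1/c}\}\le\delta P^{\alpha/2}\le1/c .$$
Then the teacher-averaged loss of one attempt is of order $P^{-\alpha}$ with probability tending to one. The teacher-averaged failure rate is
$$\mathcal L_{\rm inf}(k)=\big(k\,\delta\,P^{\alpha/2}\big)^{-\alpha(1-\varphi)+o(1)}.$$

### 5.3 Compute allocation

In the setting of (5), charge one unit for each example in the pool and $n$ units for each attempt. The budget is then $B=N+kn$. Choosing $N=\lceil n\sqrt k\rceil$ reaches the plateau with a vanishing share of the budget, and gives
$$\mathcal L_{\rm inf}=\big(B\,\delta\,n^{\alpha/2-1}\big)^{-\alpha+o(1)} .$$
At this accuracy, and in range, larger fits are the better purchase when $\alpha>2$, and more attempts are better when $\alpha<2$.

## 6 Discussion and Conclusion

Power-law inference scaling does not require a latent difficulty variable. In our model, an instance is hard when it aligns with the error that all attempts share, and such instances have a power-law tail of success probabilities. Under the conditions of Theorem 4.5, the learning curve determines the index of that tail.

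The results give two testable predictions. First, $1+v/b$ is the loss of one attempt divided by the loss of the average of many attempts. A far-tail exponent can therefore be predicted from second moments. Second, for tuned and resampled fits, that exponent should track the measured slope of the learning curve.

**Limitations.** The test features are Gaussian, the output is scalar, and the verifier is perfect. Equation (4) concerns attempts generated by resampling; other sources of randomness have their own ratio $v/b$. The estimates determine exponents and leave factors $k^{o(1)}$ open. We treat random features only with unlimited data. We report no experiments and do not claim that (4) holds for token sampling in language models.

## A Notation and Standard Facts

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $c$. In Section 5 and its proofs they may also depend on the fixed parameters there. Matrix norms are operator norms unless marked $F$.

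We use the following facts; see Boucheron et al. (2013) and Davidson and Szarek (2001).

- If $f$ is a $\Lambda$-Lipschitz function of a standard Gaussian vector $\omega$, then
$$\mathbb P(|f-\mathbb Ef|>\Lambda\tau)\le2e^{-\tau^2/2},\qquad\operatorname{Var}f\le\mathbb E\|\nabla f\|^2,\qquad\mathbb E[\omega_if]=\mathbb E\,\partial_if .$$
- If $Z$ is a $p\times q$ standard Gaussian matrix, then $\mathbb E\,\sigma_{\min}(Z)\ge|\sqrt p-\sqrt q|$ and $\mathbb E\|ZB\|\le\sqrt p\,\|B\|+\|B\|_F$.

For $f\ge0$, the mean $\mathbb Ef$ is within $\Lambda$ of $(\mathbb Ef^2)^{1/2}$. Hence, for $\tau\ge1$, with probability at least $1-2e^{-\tau^2/2}$,
$$|f^2-\mathbb Ef^2|\le4\Lambda\tau\,(\mathbb Ef^2)^{1/2}+4\Lambda^2\tau^2 .\tag{6}$$

## B High-Dimensional Ridge Regression

This appendix proves Proposition 4.1. For one fit, let $Z$ be the $n\times d$ matrix of whitened features, and let $y=Zu+\sigma\eta$. Put $T=\mathrm{diag}(t_i)$ and
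$$G=(Z\Sigma Z^\top+\lambda I)^{-1},\quad H=GZ\Sigma,\quad\Gamma=\Sigma-\Sigma Z^\top H,\quad a=Gy,\quad r_0=(I-T)u .$$
Then $r=u-\Sigma Z^\top a$ and $\|r_0\|^2=A$. Since $(I-T)\Sigma=\kappa T$,
$$(I-T)r=r_0-\kappa TZ^\top a,\qquad\lambda a=Zr+\sigma\eta .\tag{7}$$

We first note that
$$n-D_2=\lambda/\kappa+\sum_it_i(1-t_i)\gtrsim n .\tag{8}$$
This is immediate if $\lambda\ge cn\kappa/2$. Otherwise, Assumption 3.2 gives at least $2cn$ indices with $c/2\le s_i/\kappa\le1/c$.

### B.1 A cutoff

Call the columns $i<\lceil(1-c)n\rceil$ the head, and the remaining columns the tail. The tail covariance has norm at most $\kappa/c$ and trace $O(\kappa D_1)=O(n\kappa)$.

Let $m=\lceil(1+c)n\rceil$, and let $Z_{\le m}$ be the first $m$ columns. Define $\mathcal G$ as the set of $(Z,\eta)$ satisfying
$$\sigma_{\min}(Z_{\rm head})\ge2c_1\sqrt n,\qquad\sigma_{\min}(Z_{\le m})\ge2c_1\sqrt n,$$
$$\|Z_{\rm tail}\Sigma_{\rm tail}^{1/2}\|\le C_1\sqrt{n\kappa},\qquad\|Zr_0+\sigma\eta\|\le2\sqrt{nL}.$$
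The second condition is omitted if $m>d$. By Appendix A, for suitable $c_1$ and $C_1$, the complement of $\mathcal G$ has probability $O(e^{-c'n})$.

Set
$$\chi=\Big(1-\frac{\operatorname{dist}((Z,\eta),\mathcal G)}{c_1\sqrt n}\Big)_+ ,$$
using Euclidean distance on all entries. This function is invariant under row permutations and satisfies $\|\nabla\chi\|\lesssim n^{-1/2}$. On its support the four conditions hold with modified constants. We claim that there
$$\|G\|\lesssim\frac1{n\kappa},\quad\|H\|\lesssim\frac1{\sqrt n},\quad\|\Gamma\|\lesssim\kappa,\quad\|r\|\lesssim\sqrt L,\quad\|a\|\lesssim\frac{\sqrt{L/n}}\kappa .\tag{9}$$

The bound on $G$ follows from $G^{-1}\succeq(\lambda+c_1^2ns_m)I$.

For any $w\in\mathbb R^d$ and $h\in\mathbb R^n$, completing the square gives
$$\|\Sigma^{1/2}(w-Z^\top h)\|^2+\lambda\|h\|^2=w^\top\Gamma w+(h-Hw)^\top G^{-1}(h-Hw).$$
In particular, $0\preceq\Gamma\preceq\Sigma$. Choose $h$ with $Z_{\rm head}^\top h=w_{\rm head}$ and $\|h\|\lesssim\|w\|/\sqrt n$. Since $\lambda\le n\kappa$, the left side is then $O(\kappa\|w\|^2)$. This bounds $\Gamma$. It also gives $\|h-Hw\|^2\lesssim\kappa\|G\|\|w\|^2$, which bounds $H$.

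Finally, put $e=Zr_0+\sigma\eta$. From $u=r_0+\Sigma r_0/\kappa$ we get
$$a=Ge+Hr_0/\kappa,\qquad r=r_0-H^\top e+\Gamma r_0/\kappa .$$
This completes (9). We also have $\Gamma_{ii}\lesssim\min\{s_i,\kappa\}\lesssim\kappa t_i$, and so $\operatorname{tr}\Gamma\lesssim n\kappa$.

Direct differentiation gives
$$\begin{aligned}dG&=-G\,dZ\,H^\top-H\,dZ^\top G,&\qquad da&=G(dZ\,r+\sigma\,d\eta)-H\,dZ^\top a,\\ dH&=G\,dZ\,\Gamma-H\,dZ^\top H,& dr&=-\Gamma\,dZ^\top a-H^\top(dZ\,r+\sigma\,d\eta),\\ d\Gamma&=-\Gamma\,dZ^\top H-H^\top dZ\,\Gamma .\end{aligned}\tag{10}$$
By (9) and (10), the map $\chi r$ is globally $O(\sqrt{L/n})$-Lipschitz. The cutoff also makes every function that we integrate by parts bounded and Lipschitz.

### B.2 Traces

For each fixed set $K$ of rows, we show that
$$\mathbb E\,\chi\Big|\kappa\sum_{\mu\in K}G_{\mu\mu}-\frac{|K|}n\Big|\lesssim\frac1n,\qquad\mathbb E\,\chi\Big|\frac{\operatorname{tr}T\Gamma}\kappa-D_2\Big|\lesssim1,\qquad\mathbb E\,\chi\Big|\frac{\lambda+\operatorname{tr}\Gamma}\kappa-n\Big|\lesssim1 .\tag{11}$$

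*Fluctuations.* Let $B$ be diagonal with $\|B\|\le1$. By (10), on the support of $\chi$,
$$\|\nabla\operatorname{tr}BG\|\le2\|GBH\|_F\lesssim\frac1{n\kappa},\qquad\|\nabla\operatorname{tr}B\Gamma\|\le2\|HB\Gamma\|_F\lesssim\kappa .$$
Here we used that both products have rank at most $n$. The gradient of $\chi$ vanishes outside an exponentially unlikely event. The variance bound of Appendix A therefore shows that $\chi\operatorname{tr}BG$ and $\chi\operatorname{tr}B\Gamma$ have standard deviations $O(1/(n\kappa))$ and $O(\kappa)$.

*Means.* Let $g=\mathbb E[\chi\operatorname{tr}G]\lesssim1/\kappa$ and $\gamma_i=\mathbb E[\chi\Gamma_{ii}]$. Write $Z_i$ and $H_i$ for the $i$th columns. By (10), $\partial H_{\mu i}/\partial Z_{\mu i}=G_{\mu\mu}\Gamma_{ii}-H_{\mu i}^2$. Integration by parts gives
$$\mathbb E[\chi\,Z_i\cdot H_i]=g\gamma_i+e_i,$$
where
$$e_i=\mathbb E\big[\chi(\operatorname{tr}G-g)\Gamma_{ii}-\chi\|H_i\|^2+H_i\cdot\nabla_{Z_i}\chi\big].$$
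Using $\Gamma_{ii}\lesssim\kappa t_i$, $\|H_i\|\lesssim n^{-1/2}$ and $\|H\|_F\lesssim1$, we obtain $|e_i|\lesssim1/n$ and $\sum_i|e_i|\lesssim1$. Since $\Gamma_{ii}=s_i(1-Z_i\cdot H_i)$,
$$\gamma_i=\frac{s_i}{1+s_ig}\,\big(1+O(1/n)\big).$$

Next, $\sum_iZ_i\cdot H_i=n-\lambda\operatorname{tr}G$. Taking expectations against $\chi$ gives $f(g)=n+O(1)$, where
$$f(x)=\lambda x+\sum_i\frac{s_ix}{1+s_ix}.$$
We have $f(1/\kappa)=n$. For $0\le x\lesssim1/\kappa$, (8) gives
$$f'(x)\gtrsim f'(1/\kappa)=\kappa(n-D_2)\gtrsim n\kappa .$$
Hence $\kappa g=1+O(1/n)$ and $\gamma_i=\kappa t_i(1+O(1/n))$. Row exchangeability and $\lambda+\kappa D_1=n\kappa$ now give (11).

### B.3 Mean overlaps

Let the two fits use row sets $I$ and $J$. Primes denote the second fit. We pad $a,a',G,G',H,H'$ with zeros outside their row sets. Write $\langle\cdot\rangle=\mathbb E[\chi\chi'\,\cdot\,]$ and
$$Q=\langle r\cdot r'\rangle,\qquad W=\kappa^2\langle a\cdot a'\rangle .$$
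With $\partial_{\mu i}=\partial/\partial Z_{\mu i}$, (10) gives
$$\partial_{\mu i}a_\mu=G_{\mu\mu}r_i-H_{\mu i}a_\mu,\qquad\partial_{\mu i}r_i=-\Gamma_{ii}a_\mu-H_{\mu i}r_i,\qquad\partial a_\mu/\partial\eta_\mu=\sigma G_{\mu\mu}.$$
In the integrations by parts below, every term that contains $H$, $H'$ or $\nabla(\chi\chi')$ is a bilinear form between one of $a,a'$ and one of $r,r',r_0,(r,\sigma)$. Its matrix has norm $O(n^{-1/2})$. By (9), each such term is $O(L/(n\kappa))$.

*First equation.* Integration by parts in $Z$, followed by (11), gives
$$\begin{aligned}\kappa\langle a^\top ZTr'\rangle&=\langle\kappa\operatorname{tr}G\;r^\top Tr'\rangle-\kappa\langle\operatorname{tr}(T\Gamma')\,a\cdot a'\rangle+O(L/n)\\&=\langle r^\top Tr'\rangle-D_2W+O(L/n).\end{aligned}$$
Take the inner product of the first identity in (7) with $r'$. The display then yields
$$Q=\langle r_0\cdot r'\rangle+D_2W+O(L/n).$$
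The same computation with the constant vector $r_0$ in place of $r'$ has no term in $W$. It gives $\langle r_0\cdot r\rangle=A+O(L/n)$, and the same holds for $r'$ by symmetry. Therefore
$$Q=A+D_2W+O(L/n).\tag{12}$$

*Second equation.* Multiply row $\mu$ of the second identity in (7) by $a'_\mu$, and sum over $\mu\in I\cap J$. Integration by parts in $Z$ and $\eta$ gives
$$\big\langle(\lambda+\operatorname{tr}\Gamma)\,a\cdot a'\big\rangle=\Big\langle(r\cdot r'+\sigma^2)\sum_{\mu\in I\cap J}G'_{\mu\mu}\Big\rangle+O\Big(\frac L{n\kappa}\Big).$$
Multiplying by $\kappa$ and applying (11),
$$nW=\varphi\,(Q+\sigma^2)+O(L/n).\tag{13}$$

Equations (12), (13) and (8) imply
$$Q+\sigma^2=\frac{A+\sigma^2}{1-\varphi D_2/n}+O(L/n).$$

### B.4 Concentration

By (1), $L/n\le\ell/D_2$. The three functions $\|\chi r\|$, $\|\chi'r'\|$ and $\|\chi r-\chi'r'\|$ are thus $O(\sqrt{\ell/D_2})$-Lipschitz. By B.3 with $I=J$, their second moments are $O(\ell)$.

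Apply (6) to each function and use polarization. With probability at least $1-6e^{-\tau^2/2}$,
$$|\chi\chi'\,r\cdot r'-Q|\lesssim\ell\tau/\sqrt{D_2}.$$
Finally, $\chi=\chi'=1$ except with probability $O(e^{-c'n})$, and $\tau^2\le D_2\le n$. This proves Proposition 4.1. ∎

## C Inference Scaling

### C.1 Proof of Theorem 4.2

Rescale so that $v=1$. Then $b=1/\beta$ and $\bar\delta=\delta$. Put $M=\log(k\delta)\asymp\log k$ and $\varepsilon'=\varepsilon+1/k$.

Let $\bar r$ be the average of the $r_j$, and let $w=\bar r/\|\bar r\|$. Both $r_j\cdot\bar r$ and $\|\bar r\|^2$ equal $b+O(\varepsilon')$. Hence $r_j=c_jw+\xi_j$, where
$$\xi_j\perp w,\qquad c_j=\sqrt b+O(\varepsilon'),\qquad\xi_i\cdot\xi_j=\mathbf 1_{i=j}+O(\varepsilon').$$
The standard normal variable $g=z\cdot w$ is independent of $(z\cdot\xi_j)_j$. Fix $\zeta\in(0,1)$ and take $k$ large.

**Lower bound.** Condition on a value $|g|\ge(1+\zeta)\sqrt{2\beta M}$. Bounding the Gaussian density on the tolerance window gives
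$$\mathbb P\big(|c_jg+z\cdot\xi_j|\le\delta\mid g\big)\le\delta e^{-(1+\zeta)M}=e^{-\zeta M}/k .$$
By a union bound, all attempts fail with conditional probability at least $1/2$. The failure rate is therefore at least $\exp\big(-(1+\zeta)^2\beta M(1+o(1))\big)$.

**Upper bound.** Condition on a value $|g|\le(1-\zeta)\sqrt{2\beta M}$. We show that the conditional failure probability is smaller than every power of $1/k$, uniformly in $g$.

Realize the component of $z$ orthogonal to $w$ as the endpoint of a standard Brownian motion $(B_t)_{0\le t\le1}$. Put $\delta_0=\min\{\delta,1\}/\sqrt{2\log k}$ and
$$X_j(t)=c_jg+B_t\cdot\xi_j,\qquad V_j(t)=\delta_0^2+(1-t)\|\xi_j\|^2,$$
$$h_j(t)=\frac{\delta_0}{\sqrt{V_j(t)}}\exp\Big(-\frac{X_j(t)^2}{2V_j(t)}\Big),\qquad W_t=\sum_jh_j(t).$$
The process $h_j(t)$ is the conditional expectation of $\exp(-X_j(1)^2/2\delta_0^2)$ at time $t$. It is therefore a martingale in $(0,1]$, with
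$$dh_j=-h_j\,(X_j/V_j)\,\xi_j\cdot dB .$$
Initially,
$$\log W_0\ge M-(1-\zeta)^2M-o(M)\ge\zeta M .$$
If all attempts fail, then $h_j(1)\le1/k$ for every $j$, so $W_1\le1$. Thus failure requires $W$ to fall to the level $e^{\zeta M/2}$. Let $t_*$ be the first time it does so, with $t_*=1$ if it never does.

Set $\pi_j=h_j/W$. Itô's formula gives
$$\log W_t-\log W_0=U_t-\tfrac12[U]_t,\qquad dU=-\sum_j\pi_j\frac{X_j}{V_j}\,\xi_j\cdot dB,$$
where $[U]$ is the quadratic variation of $U$. Before $t_*$ we have $\pi_j\le e^{-\zeta M/2}$. Separating diagonal and off-diagonal terms, and applying Jensen's inequality to the latter,
$$\frac{d[U]_t}{dt}=\Big\|\sum_j\pi_j\frac{X_j}{V_j}\xi_j\Big\|^2\lesssim\big(e^{-\zeta M/2}+\varepsilon'\big)\sum_j\pi_j\frac{X_j^2}{V_j^2}.$$
The last sum is controlled by entropy. Since $V_j\ge\delta_0^2$ and $W\ge1$ before $t_*$,
$$\sum_j\pi_j\frac{X_j^2}{2V_j}\le\sum_j\pi_j\log\frac1{h_j}=\sum_j\pi_j\log\frac1{\pi_j}-\log W\le\log k .$$
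Also $V_j(t)\ge\delta_0^2+(1-t)/2$. Integrating over $t$ gives $[U]_{t_*}\le\varepsilon_*\log k$, for a deterministic number
$$\varepsilon_*\lesssim\big(e^{-\zeta M/2}+\varepsilon'\big)\log(1+\delta_0^{-2}).$$
The hypotheses imply $\varepsilon_*\to0$.

On failure, $U_{t_*}\le-\zeta M/2+\tfrac12\varepsilon_*\log k\le-\zeta M/4$. By the exponential martingale inequality, this has probability at most
$$\exp\Big(-\frac{\zeta^2M^2}{32\,\varepsilon_*\log k}\Big),$$
which is smaller than every power of $1/k$.

The excluded values of $g$ have probability at most $2e^{-(1-\zeta)^2\beta M}$. Letting $\zeta\downarrow0$ in both bounds proves the theorem. ∎

### C.2 Proofs of Corollary 4.3 and Theorem 4.4

Let $D$ be the dimension in the range condition, and take $\tau=D^{1/2-c/4}$. Then $D\to\infty$ and $\tau^2/\log k\to\infty$. In both settings we show that the overlap condition holds with
$$\varepsilon=O(\tau/\sqrt D)=O(D^{-c/4}),$$
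outside an event $\Omega$ of probability $O(k^2e^{-c'\tau^2})$.

For Corollary 4.3, apply (6) to $\|r_j\|$ and $\|r_i-r_j\|$. Their second moments are $b+v$ and $2v$, and their Lipschitz constants are $O(\sqrt{v/D})$. Polarization and a union bound give the claim.

For Theorem 4.4, use the vectors $(r_j,\sigma_0)$. By Hoeffding's inequality for sampling without replacement, two distinct attempts satisfy $|\varphi-n/N|\le\tau/\sqrt n$ except with probability $2e^{-2\tau^2}$. By (8), the overlap formula in Proposition 4.1 has derivative $O(LD_2/n)=O(\ell)$ in $\varphi$. Moreover, $\ell\le b+v\lesssim v$. Proposition 4.1 and a union bound over pairs give the claim.

In range, $\log(2+\bar\delta^{-1}\log k)\lesssim\log D$, so Theorem 4.2 applies outside $\Omega$. Its error term is uniform, since the theorem holds along every sequence that meets its hypotheses. As $\mathbb P(\Omega)$ is smaller than every power of $1/k$, Corollary 4.3 and (3) follow.

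By Markov's inequality, $\mathbb P(\Omega\mid\text{pool})\le\mathbb P(\Omega)^{1/2}$ with probability tending to one. This gives the conditional statement.

Finally, $\mathcal L_{\rm inf}(k)=\mathbb E(1-S)^k$. With $k'=\lceil k\log^2k\rceil$,
$$\mathcal L_{\rm inf}(k')-e^{-\log^2k}\le\mathbb P(S\le1/k)\le4\,\mathcal L_{\rm inf}(k).$$
The sequence with $k'$ attempts is in range with $c/2$ in place of $c$. Applying (3) to both sides gives the tail of $S$. ∎

## D Training-Dependent Exponents

### D.1 Proof of Theorem 4.5

When $\sigma_0=\sigma$, (1) and (2) give
$$\frac vb=\frac{1-D_2/N}{1-D_2/n}-1=\Big(1-\frac nN\Big)\frac{D_2}{n-D_2}.\tag{14}$$
At fixed $\kappa$, neither $A$ nor $D_2$ depends on $n$. Hence
$$-\frac{\partial\log L(n,\kappa)}{\partial\log n}=\frac{D_2}{n-D_2}.$$

Let $\kappa_*$ be the minimizer at $n$. If $\lambda_*>0$, then $\kappa_*$ remains admissible for all $n'$ near $n$. Thus $L_*(n')\le L(n',\kappa_*)$ there, with equality at $n'=n$. The derivatives agree at $n$, so $\alpha_{\rm tr}=D_2/(n-D_2)$. If $\lambda_*=0$, the comparison still holds for $n'\ge n$, and gives $\alpha_{\rm tr}\ge D_2/(n-D_2)$. This proves part 1.

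In part 2 we have $v=LD_2/n$ and $b=\ell-v$, so $\alpha_{\rm tr}=v/(L-v)$. Since $\alpha_{\rm ex}=\alpha_{\rm tr}L/\ell$,
$$\frac1{\alpha_{\rm ex}}=\frac\ell v-\frac\ell L=\frac bv+\frac{\sigma^2}L .$$

In the isotropic ridgeless case, $D_1=n$ and $A=\kappa(n-D_2)$, so $L=n\kappa$. Differentiating $D_1=n$ gives $d\log\kappa/d\log n=-n/(n-D_2)$. The slope is again $D_2/(n-D_2)$. ∎

### D.2 Proof of Proposition 4.6

Let $\hat u$ be the posterior mean of $u$, and let $\hat u^{(i)}$ be the posterior mean with example $i$ omitted. Conditionally on $\theta^*$, the Efron–Stein inequality gives
$$v(\theta^*)\le\sum_{i\le n}\mathbb E\big[\|\hat u-\hat u^{(i)}\|^2\mid\theta^*\big].$$
After averaging over the prior, orthogonality of conditional expectations makes each term equal to $\ell_{n-1}-\ell_n$. Thus $\mathbb Ev\le\alpha_n\ell_n$, and $\mathbb Eb=\ell_n-\mathbb Ev\ge(1-\alpha_n)\ell_n$. ∎

### D.3 Proof of Corollary 5.1

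Put $p=1+\alpha$ and $m=\kappa^{-1/p}$. Admissibility forces $m\lesssim n=o(d)$. Bounded $m$ gives $\ell\ge A\gtrsim1$, which the estimates below show is not optimal. As $m\to\infty$, Riemann sums give
$$D_1\sim I_1m,\qquad D_2\sim I_2m,\qquad A\sim Jm^{-\rho},$$
where
$$I_q=\int_0^\infty\frac{dx}{(1+x^p)^q},\qquad J=\int_0^\infty\frac{x^{2p-1-\rho}}{(1+x^p)^2}\,dx .$$
Integration by parts gives $I_1=p(I_1-I_2)$, so $I_2/I_1=\alpha/(1+\alpha)$.

*Part 1.* With $y=D_2/n$, the loss is asymptotically a constant times $n^{-\rho}y^{-\rho}/(1-y)$. The admissible interval for $y$ has upper endpoint $\alpha/(1+\alpha)+o(1)$. The function $y^{-\rho}/(1-y)$ diverges at zero, decreases up to $y=\rho/(1+\rho)$, and then increases. So at the optimum, $y/(1-y)\to\min\{\rho,\alpha\}$. Equation (14) gives the exponent. Assumption 3.2 holds because $\kappa\asymp n^{-p}$.

*Part 2.* We have $\ell\ge A+\sigma^2D_2/n$, with asymptotic equality when $m=o(n)$. The expression $Jm^{-\rho}+\sigma^2I_2m/n$ is minimized at $m\asymp n^{1/(1+\rho)}$, where its second term is $\rho$ times its first. Thus $\sigma^2D_2/n\sim\rho A$ at the optimum. By (2),
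$$v\sim(1-\varphi)\rho A,\qquad b\sim(1+\rho\varphi)A .$$
Assumption 3.2 holds because $\lambda\sim n\kappa$ and $\kappa\gg n^{-p}$. ∎

### D.4 Proof of Corollary 5.2

Let the rows of $Z$ be the weights of the retained units, and put $R=I-\Sigma Z^\top(Z\Sigma Z^\top)^{-1}Z$. The population least-squares fit has error $\theta^{*\top}R\,\Sigma^{1/2}z$.

In Definition 3.1 with $\lambda=\sigma=0$ and $(n,N)=(P,M)$, the error is $z^\top R\,\Sigma^{1/2}\theta^*$. The vectors $z$ and $\theta^*$ are independent standard Gaussians. Exchanging them shows that the $k$ errors have the same joint law in the two models, so it suffices to treat Definition 3.1.

By the sums in D.3, we have $\kappa\asymp P^{-(1+\alpha)}$ and $D_2/P\to\alpha/(1+\alpha)$, and Assumption 3.2 holds. Equation (14) gives $\beta_{\rm eff}\to\alpha(1-\varphi)$ for every nonzero teacher.

The quantity $A=\kappa\sum_it_i(1-t_i)(\theta_i^*)^2$ is a weighted chi-square variable. Its weights are at most $\kappa/4$, and its mean is $\kappa(P-D_2)\asymp P\kappa$. By Bernstein's inequality, $v\asymp A\asymp P^{-\alpha}$ except with probability $O(e^{-c'P})$. Theorem 4.4 applies uniformly to the remaining teachers, after decreasing $c$. The exceptional probability is negligible because $\log k\le P^{1-c}$.

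Finally, the teacher-averaged loss is $\operatorname{tr}(R\Sigma R^\top)=\operatorname{tr}\Gamma$. By (11), this is $(1+o(1))P\kappa\asymp P^{-\alpha}$ in probability. ∎
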